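# Testing Many Zero Restrictions under Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious models, which free one key parameter at a time, identify whether a high dimensional parameter is zero. Under collinearity they can nevertheless miss almost all of a large signal. This paper asks how far parsimony must be relaxed for identification to be uniform over designs. We shrink the omitted parameters with a ridge penalty that balances their leverages. When $s$ of $k$ parameters are non-zero, order $s^2/p$ effective degrees of freedom suffice for all but a fraction $p$ of supports, whatever the design and the coefficient values, and this order is necessary. In Gaussian regression we build one test, not depending on $s$, whose detection threshold averaged over supports is at most of order $s\ln(1+\sqrt k/s)$ for every design. When $s=k^{1-\beta}$ with $1/2<\beta<1$, the test attains Ingster's detection boundary, including its constant, on a fraction of supports tending to one. Both bounds are optimal for orthogonal regressors. Thus collinearity costs nothing to first order on a typical support.

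**Key words and phrases**: max-test, collinearity, detection boundary, ridge leverage.
**AMS classifications**: 62F03, 62J07, 62C20. **JEL classifications**: C12, C55.

## 1 Introduction

Consider a loss $\mathcal L(\delta,\theta)$ with minimizer $(\delta_0,\theta_0)$, where $\delta$ is a nuisance parameter and $\theta\in\mathbb R^k$. The dimension $k$ may be far larger than the sample size. The hypotheses are
$$H_0:\theta_0=0\quad\text{vs.}\quad H_1:\theta_0\ne0 .$$
Ghysels, Hill and Motegi (2020) and Hill (2020) fit $k$ parsimonious models, the $i$th containing only $\delta$ and $\theta_i$. They reject when the largest weighted estimate is large. The justification is Theorem 2.1 of Hill (2020): the pseudo-true values $\theta_i^*$ all vanish exactly when $\theta_0$ does.

That equivalence is not uniform over designs. Correlated regressors with offsetting coefficients can explain a great deal jointly and almost nothing separately. In Section 5 this happens on every support and for every choice of weights. Fitting the full model avoids the problem, but the Wald test requires a noncentrality of order $\sqrt k$. We therefore ask how parsimonious the models can be if identification is to be uniform, and how much power is then lost relative to orthogonal regressors.

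We allow any design. The support of $\theta_0$ is a typical set of size $s$, and the coefficients on it are chosen adversarially, given both design and support. There are three findings.

*i.* Let the omitted parameters share $m$ effective degrees of freedom. On all but a fraction $8s^2/m$ of supports, some parsimonious model recovers a share of order $1/s$ of the total loss reduction, as with orthogonal regressors. The order $s^2/m$ cannot be improved (Theorems 2.3 and 2.4).

*ii.* In Gaussian regression, a single test has average detection threshold $O(s\ln(1+\sqrt k/s))$, for all $s$ and all designs (Theorem 4.1).

*iii.* For $s=k^{1-\beta}$ with $1/2<\beta<1$, the same test needs no larger constant than the best test for orthogonal regressors (Theorem 4.2).

Two ideas are used. First, the ridge penalty is chosen so that the residualized regressors are evenly spread, which makes a typical $s$ of them nearly orthogonal. The price is a quadratic form with null standard deviation $\sqrt m\asymp s$, which is below the detection threshold. Second, we measure the *distance* from the data to the acceptance region of the max-test. Unlike a sum of thresholded $t$-statistics, this has a null variance bound that correlation cannot inflate.

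### 1.1 Related Literature

#### 1.1.1 Parsimonious Models

Hill (2023, 2026) develops the max-test further for high dimensional linear regression, keeping one key regressor per model. Testing one coefficient while shrinking the rest is familiar from mixed model association studies (Yang et al., 2014) and is related to Bühlmann (2013). Chernozhukov, Hansen and Liao (2017) combine ridge and lasso fits for estimation. Our choice of penalty is a regularized form of the scaling of Tyler (1987) and Forster (2002); see Chen, Wiesel and Hero (2011).

#### 1.1.2 Sparse Detection

For orthogonal designs, the boundary is due to Ingster (1997); see also Donoho and Jin (2004). The finite sample rate is due to Baraud (2002) and Collier, Comminges and Tsybakov (2017). Existing extensions restrict the dependence:

- Arias-Castro, Candès and Plan (2011) also use random supports, but require most pairwise correlations to be small.
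- Ingster, Tsybakov and Verzelen (2010) and Carpentier et al. (2019) obtain their upper bounds for independent regressors.
- Hall and Jin (2010), Zhong, Chen and Xu (2013) and Kotekal and Gao (2021) treat decaying or structured noise correlation.

For arbitrary designs, a search over all $\binom ks$ supports detects a noncentrality of order $s\ln(ek/s)$ on every support (see Verzelen, 2012). That gives neither the rate near $s=\sqrt k$ nor the constant. To our knowledge, neither was previously known to be attainable on typical supports without a design condition, even with unlimited computation.

#### 1.1.3 Arbitrary Designs

Kelner et al. (2023) ask for small dictionaries that correlate with every sparse signal. The formulation with a worst-case design, a random support and worst-case coefficients is taken from Chandrasekaran, Meka and Stavropoulos (2025), the closest earlier work. They study prediction. They leave $O(s^2(\ln\ln\chi)^2/p)$ coordinates unconstrained, where $\chi$ is a condition number, and show that their preconditioners need order $s^2/p$. Their sample size requirement is of order $s^4$ up to other factors. Our statistical bounds concern testing, contain no condition number, and are optimal.

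Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $l_1$-norm, and $\preceq$ the semidefinite order. $P_S$ and $E_S$ refer to a uniformly drawn set $S\subset\{1,\dots,k\}$ of size $s$, and $k\ge2$.

## 2 Uniform Identification of Hypotheses

### 2.1 Penalized Parsimonious Loss

Write $\mathcal L(\theta)\equiv\inf_\delta\mathcal L(\delta,\theta)$. Let $X$ be any $d\times k$ matrix with non-zero columns $x_1,\dots,x_k$.

**Assumption 1 (Curvature).** For some $b\in\mathbb R^d$, some $c\in(0,1]$ and all $\theta\in\mathbb R^k$,
$$\tfrac c2|X\theta|^2\le\mathcal L(\theta)-\mathcal L(0)+b'X\theta\le\tfrac12|X\theta|^2 .$$

**Remark 2.1.** Least squares has $c=1$ and $b=X\theta_0$. The assumption also holds whenever $\mathcal L$ has a minimizer and a continuous Hessian between $cX'X$ and $X'X$. It does not restrict the spectrum of $X'X$.

For a penalty $\lambda\in[0,\infty]^k$, with $\infty\cdot0=0$, define the parsimonious losses, their gains, and the total gain:
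$$\mathcal L_{(i)}(\theta_i)\equiv\inf_{\theta_{-i}}\Big\{\mathcal L(\theta)+\tfrac12\sum_{l\ne i}\lambda_l\theta_l^2\Big\},\qquad \mathcal G_i\equiv\mathcal L(0)-\inf\mathcal L_{(i)},\qquad\mathcal G\equiv\mathcal L(0)-\mathcal L(\theta_0).$$
Hill's models have $\lambda\equiv\infty$, and the full model has $\lambda\equiv0$. Under $H_0$ every gain is zero.

Define symmetric matrices $M=M(\lambda)$ and $H\equiv I-M$ by
$$v'Mv=\inf_\theta\Big\{|v-X\theta|^2+\sum_l\lambda_l\theta_l^2\Big\}.\tag{1}$$
For positive $\lambda$ this gives $M=(I+\sum_lx_lx_l'/\lambda_l)^{-1}$. The map $M(\cdot)$ is increasing. It is continuous along decreasing sequences, because infima commute. Thus $0\preceq H\preceq I$ is the ridge hat matrix, and $\operatorname{tr}H$ is its effective degrees of freedom. Put
$$\mathcal W_i\equiv(x_i'Mx_i)^{1/2},\qquad z_i\equiv M^{1/2}x_i/\mathcal W_i,$$
with $z_i=0$ if $\mathcal W_i=0$. Each $z_i$ is a unit vector or zero.

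Call $\lambda$ *balanced with budget* $m\in(0,k]$ if
$$\operatorname{tr}H\le m\quad\text{and}\quad\lambda_i\le(2k/m)\,\mathcal W_i^2\ \text{ for every }i.$$
For positive $\lambda$, the ratio $\mathcal W_i^2/\lambda_i$ is the ridge leverage of regressor $i$, and these ratios sum to $\operatorname{tr}H$. Balance gives each regressor at least half of an equal share.

**Lemma 2.1.** *A balanced penalty exists for every $X$ and $m$. Every balanced penalty satisfies*
$$\sum_{i=1}^kz_iz_i'\preceq(2k/m)I.\tag{2}$$

**Remark 2.2.** The proof iterates $\lambda_i\leftarrow(k/m)x_i'M(\lambda)x_i$ from $\lambda\equiv\infty$. An iterate is balanced as soon as the next step halves no coordinate. Suppose the columns have unit length, $X'X\succeq\sigma I$ with $\sigma>0$, and $1/2\le m\le k/2$. Then (1) gives $x_i'Mx_i\ge\sigma\lambda_i/(\sigma+\lambda_i)$, so the iterates stay in $[\sigma,2k]$. Hence $1+k\log_2(2k/\sigma)$ steps suffice. For singular $X'X$ we use the limit and claim no bound on the number of steps.

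### 2.2 Identification: Link between $\mathcal G$ and $\mathcal G_i$

For $\kappa\in(0,1)$, call $S$ *$\kappa$-regular* if $\sum_{i,l\in S,\,i\ne l}(z_i'z_l)^2\le\kappa^2$. This depends only on the design and the penalty.

**Lemma 2.2.** *Let $\lambda$ be balanced with budget $m$.*

*a. $P_S(S\text{ is not }\kappa\text{-regular})\le2s^2/(\kappa^2m)$.*

*b. Let $S$ be $\kappa$-regular, let $h=X\theta$ with $\theta$ supported in $S$, and put $\mu_i\equiv z_i'M^{1/2}h$. Then*
$$(1-\kappa)\sum_{i\in S}\mathcal W_i^2\theta_i^2\le h'Mh\le\frac1{1-\kappa}\sum_{i\in S}\mu_i^2.\tag{3}$$

**Proof.** By (2), $\sum_{i,l}(z_i'z_l)^2\le2k^2/m$. Two given distinct indices both lie in $S$ with probability at most $(s/k)^2$. Markov's inequality gives (a).

For (b), let $R$ be the Gram matrix of the non-zero $z_i$, $i\in S$, and let $\phi$ collect the corresponding $\mathcal W_i\theta_i$. The eigenvalues of $R$ lie in $[1-\kappa,1+\kappa]$. Since $M^{1/2}h=\sum\phi_iz_i$, we have $h'Mh=\phi'R\phi$ and $\sum_{i\in S}\mu_i^2=\phi'R^2\phi$. Both inequalities follow. $\mathcal{QED}$.

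**Theorem 2.3.** *Let $\lambda$ be balanced with budget $m$. All but a fraction $8s^2/m$ of the sets $S$ have the following property. Whenever Assumption 1 holds and $\theta_0$ is supported in $S$,*
$$\max_i\mathcal G_i\ge\frac c{2s}\,\mathcal G .$$

**Proof.** By Lemma 2.2.a we may take $S$ to be $\frac12$-regular. Put $\nu_i=z_i'M^{1/2}b$. Adding a penalized copy of an unpenalized regressor does not change a least squares minimum. The upper bound in Assumption 1 and (1) therefore give
$$\mathcal G_i\ge\tfrac12\Big\{|b|^2-\inf_t\,(b-tx_i)'M(b-tx_i)\Big\}=\tfrac12\big(b'Hb+\nu_i^2\big).\tag{4}$$
Let $h=X\theta_0$ and $A=b'Hb+2\sum_{i\in S}\nu_i^2$. By the Cauchy-Schwarz inequality and (3),
$$b'h=b'Hh+\sum_{i\in S}\nu_i\mathcal W_i\theta_{0,i}\le A^{1/2}\Big(h'Hh+\tfrac12\sum_{i\in S}\mathcal W_i^2\theta_{0,i}^2\Big)^{1/2}\le A^{1/2}|h|.$$
The lower bound in Assumption 1 now yields $\mathcal G\le b'h-\frac c2|h|^2\le A/(2c)$. Finally, (4) gives $A\le4s\max_i\mathcal G_i$. $\mathcal{QED}$.

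No other choice of penalty improves the order of the budget.

**Theorem 2.4.** *Let $m\ge1$ and $\varepsilon>0$. Let $k=N\lceil4m\rceil$ for an integer $N\ge2$, and let $2\le s\le k$. There is a full rank least squares design with the following property. For every $\lambda$ with $\operatorname{tr}H\le m$, a fraction at least $\min\{1,s^2/m\}/96$ of the sets $S$ support some $\theta_0$ with $\mathcal G=1$ and $\max_i\mathcal G_i\le5\varepsilon^2$.*

## 3 Test Statistic and p-Value Computation

**Assumption 2 (Gaussian Regression).** The design is fixed, and the errors are iid normal with known variance.

Project out the nuisance regressors and divide by the error standard deviation. The model becomes
$$y=X\theta_0+g,\qquad g\sim N(0,I_d).$$
Write $h=X\theta_0$ and $r=\operatorname{rank}X$. We measure the signal by the Wald noncentrality $|h|^2$.

When $\mathcal W_i>0$, the penalized parsimonious estimator is $\hat\theta_i=x_i'My/\mathcal W_i^2$, so $\mathcal W_i\hat\theta_i=z_i'M^{1/2}y$. The associated max-test with critical value $u$ accepts when $M^{1/2}y$ lies in $\{v:\max_i|z_i'v|\le u\}$.

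Let $J=\lceil\log_2k\rceil$ and $m_j=k2^{-j}$ for $0\le j\le J$. At level $j$ fix a balanced penalty with budget $m_j$, taking $\lambda\equiv0$ at level $0$. Denote the resulting objects by $M_j$, $H_j$ and $z_{j,i}$. For $1\le j\le l\le J$ put
$$u_l\equiv\sqrt{2l\ln2},\qquad\mathcal A_{jl}\equiv\Big\{v:\max_i|z_{j,i}'v|\le u_l\Big\}.$$
With $\eta\sim N(0,I_d)$ independent of $y$, define
$$\mathcal Q_j\equiv y'H_jy,\qquad\mathcal D_{jl}\equiv E\Big[\operatorname{dist}^2\big(M_j^{1/2}y+H_j^{1/2}\eta,\ \mathcal A_{jl}\big)\,\Big|\,y\Big].$$
Here $\mathcal Q_0$ is the Wald statistic. The term in $\eta$ restores identity covariance. The test statistic is
$$\mathcal T\equiv\max\left\{\max_{0\le j\le J}\frac{\mathcal Q_j-E_0\mathcal Q_j}{(j+1)^{3/4}\sqrt{m_j\wedge r}},\ \ \max_{1\le j\le l\le J}\frac{\mathcal D_{jl}-E_0\mathcal D_{jl}}{(j+1)^{3/4}(l-j+1)\sqrt{m_l}}\right\},$$
where $E_0$ is expectation under $H_0$.

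The null law of $\mathcal T$ depends only on $X$, so a p-value can be simulated by drawing $y\sim N(0,I_d)$. We reject when $\mathcal T$ exceeds its null $(1-\alpha)$-quantile $c_\alpha$. The test has level $\alpha$ in finite samples.

**Remark 3.1.** Each squared distance is the value of a lasso problem,
$$\max_a\Big\{2\sum_ia_iz_i'v-\Big|\sum_ia_iz_i\Big|^2-2u|a|_1\Big\}.$$
For orthonormal $z_i$ it equals $\sum_i(|z_i'v|-u)_+^2$. A single draw of $\eta$ may replace the conditional expectation without affecting any proof.

The first lemma reduces power to a first moment calculation.

**Lemma 3.1.** *Let Assumption 2 hold.*

*a. $E_0\mathcal D_{jl}\le4m_l$, and $c_\alpha\le7/\sqrt\alpha$.*

*b. Let $U$ be any $\mathcal Q_j$ or $\mathcal D_{jl}$, and let $\omega$ be its denominator in $\mathcal T$. If $E_hU-E_0U\ge t\omega$ with $t\ge14/\sqrt\alpha$, then the test accepts with probability at most $30/t$.*

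Clearly $E_h\mathcal Q_j-E_0\mathcal Q_j=h'H_jh$. The next lemma bounds the shift in $\mathcal D_{jl}$. For $Z\sim N(0,1)$, write
$$F_u(\mu)\equiv E(|Z+\mu|-u)_+^2 .$$

**Lemma 3.2.** *Let Assumption 2 hold and fix $1\le j\le l\le J$. There are numbers $\xi_i\ge0$, depending only on the design and the penalty, with $\sum_{i=1}^k\xi_i\le8km_l/m_j$ and the following property. If $S$ is $\kappa$-regular at level $j$ and $\mu_i=z_{j,i}'M_j^{1/2}h$, then*
$$E_h\mathcal D_{jl}-E_0\mathcal D_{jl}\ \ge\ \tfrac14\sum_{i\in S}\mu_i^2-2su_l^2,\tag{5}$$
$$E_h\mathcal D_{jl}-E_0\mathcal D_{jl}\ \ge\ \tfrac14\sum_{i\in S:\,\mu_i\ne0}F_{u_l}(\mu_i)-\tfrac12\sum_{i\in S}\xi_i.\tag{6}$$

## 4 Power

Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. For a given test, define the *detection threshold*
$$\tau(S)\equiv\inf\big\{\tau:\text{ power is at least }1-\gamma\text{ at every }\theta_0\text{ supported in }S\text{ with }|X\theta_0|^2\ge\tau\big\}.$$

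### 4.1 Detection Rate

**Theorem 4.1.** *Under Assumption 2 there is a constant $C$, depending only on $(\alpha,\gamma)$, such that for every design and every $1\le s\le k$ the test based on $\mathcal T$ satisfies*
$$E_S[\tau(S)]\le C\,s\ln\big(1+\sqrt k/s\big).$$
*Moreover $\tau(S)\le C\sqrt r$ for every $S$.*

### 4.2 Detection Boundary

Ingster's boundary is
$$\rho(\beta)\equiv\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\[2pt](1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

**Theorem 4.2.** *Let Assumption 2 hold. Let $k\to\infty$ and $s=k^{1-\beta+o(1)}$ with $1/2<\beta<1$. For every $\varepsilon>0$, the test based on $\mathcal T$ satisfies*
$$\sup_XP_S\Big(\tau(S)>(1+\varepsilon)\,2\rho(\beta)\,s\ln k\Big)\to0 .$$
*The supremum is over all designs with $k$ columns and any number of rows.*

**Remark 4.1.** Both proofs use only that $|S|=s$, that $P(i\in S)\le s/k$, and that $P(i,l\in S)\le(s/k)^2$ for $i\ne l$. They therefore apply to any support distribution with these properties.

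### 4.3 Optimality

Neither bound can be improved, because the orthogonal design already requires it.

**Corollary 4.3.** *Let $X=I_k$, and consider any level $\alpha$ test.*

*a. $E_S[\tau(S)]\ge C'\,s\ln(1+\sqrt k/s)$, where $C'>0$ depends only on $(\alpha,\gamma)$.*

*b. If $s=\lfloor k^{1-\beta}\rfloor$ with $1/2<\beta<1$, and $0<\rho'<\rho(\beta)$, then*
$$\limsup_{k\to\infty}P_S\big(\tau(S)<2\rho's\ln k\big)\le\alpha/(1-\gamma)<1.$$

*Hence the orthogonal design is least favorable on typical supports, both in rate and in the leading constant.*

## 5 Example: Equicorrelated Regressors

Let $x_i=f+\varepsilon e_i$, where $f,e_1,\dots,e_k$ are orthonormal, and let $s\ge2$. Any support contains two indices $i\ne l$. Take $\theta_{0,i}=-\theta_{0,l}=A/\varepsilon$ with $A>0$, and set the other coefficients to zero. Then $h=A(e_i-e_l)$ and $|h|^2=2A^2$.

Only two of the unpenalized parsimonious $t$-statistics are shifted, each by at most $A\varepsilon$. A max-test with any design dependent weights accepts when each $|t_i|$ is below its own critical value. The density of $|Z|$ is bounded by one, so the power of such a level $\alpha$ test is at most $\alpha+2A\varepsilon$. Its threshold is therefore at least $(1-\alpha-\gamma)^2/(2\varepsilon^2)$ on *every* support.

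The Wald test has $k$ degrees of freedom and a threshold of order $\sqrt k$. For fixed $s$, Theorem 4.1 gives an average threshold $O(\ln k)$, uniformly in $\varepsilon$.

## 6 Conclusion

Giving the omitted parameters about $s^2$ balanced degrees of freedom makes parsimonious identification uniform over designs on most supports. The resulting test matches the optimal rate and constant for orthogonal regressors.

The results have three limits. They cover typical supports, and on an exceptional support we guarantee only the Wald rate. The power theory assumes Gaussian errors with known variance, although the identification theorem holds for a general loss. Finally, the constants have not been tuned, and we report no simulations. A wild bootstrap version for heteroscedastic errors is the natural next step.

## A Appendix: Proofs

We use three standard facts. Let $g\sim N(0,I)$.

- **Šidák (1967).** $P(\max_i|z_i'g|\le u)\ge\prod_iP(|z_i'g|\le u)$ for any vectors $z_i$.
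- **Talagrand (1996).** If $P(g\in\mathcal A)>0$, then $g$ can be coupled with a vector $g^*$, distributed as $g$ given $g\in\mathcal A$, so that $E|g-g^*|^2\le2\ln(1/P(g\in\mathcal A))$.
- **Gaussian Poincaré inequality.** $\operatorname{var}\varphi(g)\le E|\nabla\varphi(g)|^2$ for continuously differentiable, square integrable $\varphi$.

**Proof of Lemma 2.1.** Let $\lambda^{(0)}\equiv\infty$, and set $\lambda_i^{(t+1)}=(k/m)x_i'M(\lambda^{(t)})x_i$. The iterates are positive. They decrease in $t$, by induction, because $M(\cdot)$ is increasing. For $t\ge1$,
$$\operatorname{tr}H(\lambda^{(t)})=\sum_i\frac{x_i'M(\lambda^{(t)})x_i}{\lambda_i^{(t)}}=\frac mk\sum_i\frac{\lambda_i^{(t+1)}}{\lambda_i^{(t)}}\le m.$$
The limit $\lambda$ thus satisfies $\operatorname{tr}H\le m$ and $\lambda_i=(k/m)\mathcal W_i^2$, so it is balanced.

Now let $\lambda$ be any balanced penalty, and put $M_\varepsilon=M(\lambda+\varepsilon)$. Then
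$$\sum_i(\lambda_i+\varepsilon)^{-1}M_\varepsilon^{1/2}x_ix_i'M_\varepsilon^{1/2}=I-M_\varepsilon\preceq I.$$
Keep only the terms with $\mathcal W_i>0$. For these, (1) gives $\lambda_i\ge\mathcal W_i^2>0$. Letting $\varepsilon\downarrow0$ yields $\sum(\mathcal W_i^2/\lambda_i)z_iz_i'\preceq I$. Since $\mathcal W_i^2/\lambda_i\ge m/(2k)$, (2) follows. $\mathcal{QED}$.

**Proof of Theorem 2.4.** Split the indices into $q=\lceil4m\rceil$ clusters of size $N$. For $i$ in cluster $a$ let $x_i=f_a+\varepsilon e_i$, where all the $f_a$ and $e_i$ are orthonormal. Then $H$ is block diagonal, with one block $H_a$ per cluster. Call cluster $a$ *light* if $\operatorname{tr}H_a\le1/2$. At least $q/2$ clusters are light.

**Step 1.** In a light cluster $H_a\preceq I/2$, so its penalties are positive. Hence $H_a=G_a(I+G_a)^{-1}$ with $G_a=\sum_{i\in a}x_ix_i'/\lambda_i$, and
$$\sum_{i\in a}1/\lambda_i\le\operatorname{tr}G_a\le2\operatorname{tr}H_a\le1.$$
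Suppose $S$ contains two indices $l,l'$ of this cluster. Take $h=(x_l-x_{l'})/\varepsilon=e_l-e_{l'}$, so that $\mathcal G=1$. Every $|x_i'h|$ is at most $\varepsilon$, and therefore
$$|Hh|^2\le h'Hh\le h'G_ah\le\varepsilon^2.$$
For $i\in a$ we have $|x_i'Mh|\le2\varepsilon|x_i|$ and $\mathcal W_i^2\ge|x_i|^2/2$, so $\mu_i^2\le8\varepsilon^2$. For all other $i$, $\mu_i=0$. Under least squares (4) is an equality with $b=h$. Hence $\mathcal G_i\le5\varepsilon^2$ for all $i$.

**Step 2.** Draw $S$ sequentially, and let $Y$ count its pairs that lie in a common light cluster. Each pair does so with probability at least $\frac12(N-1)/(k-1)\ge1/(4q)$. Thus $EY\ge s^2/(16q)$.

Given that one pair does, any other pair does with probability at most $N/(k-3)\le2/q$. Thus $EY^2\le(1+s^2/q)EY$. Since $q\le5m$,
$$P(Y>0)\ge\frac{(EY)^2}{EY^2}\ge\frac{s^2}{16(q+s^2)}\ge\frac1{96}\min\{1,s^2/m\}.\qquad\mathcal{QED}.$$

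In the next two proofs we drop the indices $(j,l)$ where possible. Let $\Pi$ be the projection onto the closed, convex, symmetric set $\mathcal A$. Put $w(v)=v-\Pi(v)$ and $\varphi(v)=|w(v)|^2$. Since $M+H=I$,
$$M^{1/2}y+H^{1/2}\eta\sim N(M^{1/2}h,I).$$

**Proof of Lemma 3.1.** We have $P(|Z|>u_l)\le e^{-u_l^2/2}=2^{-l}\le1/2$. Šidák's inequality gives
$$\ln\frac1{P(g\in\mathcal A)}\le-k\ln(1-2^{-l})\le2m_l.$$
Talagrand's inequality then gives $E_0\mathcal D=E\varphi(g)\le E|g-g^*|^2\le4m_l$.

Let $\Delta=E_hU-E_0U$. Since $\nabla\varphi=2w$, we have $|\nabla\varphi|^2=4\varphi$. Conditional expectation does not increase variance, so the Poincaré inequality yields
$$\operatorname{var}_h\mathcal D_{jl}\le4E_h\mathcal D_{jl}\le16m_l+4\Delta.$$
Also,
$$\operatorname{var}_h\mathcal Q_j=2\operatorname{tr}H_j^2+4h'H_j^2h\le2(m_j\wedge r)+4\Delta.$$

Under $H_0$, Chebyshev's inequality and a union bound give
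$$P_0(\mathcal T>t)\le t^{-2}\Big\{2\sum_{j\ge0}(j+1)^{-3/2}+16\sum_{j\ge1}(j+1)^{-3/2}\sum_{i\ge1}i^{-2}\Big\}<49/t^2 .$$
This proves (a).

In (b), acceptance implies $U-E_0U\le c_\alpha\omega\le\Delta/2$. Since $\omega^2\ge1/2$ and $t\ge14$, this event has probability at most
$$\frac{4(16\omega^2+4\Delta)}{\Delta^2}\le\frac{64}{t^2}+\frac{23}t\le\frac{30}t.\qquad\mathcal{QED}.$$

**Proof of Lemma 3.2.** Write $w=w(g)$ and $v=g+M^{1/2}h$. For $a\in\mathbb R^S$ put $\zeta=\sum_{i\in S}a_iz_i$. Completing the square gives
$$\varphi(v)\ge2(w+\zeta)'(v-\Pi(v))-|w+\zeta|^2.$$
We use three bounds:

- $w'\Pi(v)\le w'\Pi(g)$, by the defining property of a projection;
- $\zeta'\Pi(v)\le u|a|_1$, because $\Pi(v)\in\mathcal A$;
- $|\zeta|^2\le2|a|^2$, by regularity of $S$.

Substituting them gives
$$\varphi(v)\ge\varphi(g)+2w'M^{1/2}h+\sum_{i\in S}\Big\{2a_i\big(z_i'\Pi(g)+\mu_i\big)-2u|a_i|-2a_i^2\Big\}.$$
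Maximize over $a$ and take expectations. Symmetry of $\mathcal A$ implies $Ew=0$, so
$$E_h\mathcal D-E_0\mathcal D\ge\tfrac12\sum_{i\in S}E\big(|z_i'\Pi(g)+\mu_i|-u\big)_+^2.\tag{7}$$

We now use the inequality $(x-x')_+^2\ge x^2/2-x'^2$ for $x,x'\ge0$, in two ways.

First, $|z_i'\Pi(g)|\le u$. The $i$th summand in (7) is therefore at least $(|\mu_i|-2u)_+^2\ge\mu_i^2/2-4u^2$. This proves (5).

Second, $z_i'\Pi(g)=z_i'g-z_i'w$, and $z_i'g\sim N(0,1)$ when $\mu_i\ne0$. For such $i$ the summand is at least $\frac12F_u(\mu_i)-\xi_i$, where $\xi_i\equiv E(z_i'w)^2$. The other summands are non-negative, which proves (6). Finally, (2) and Lemma 3.1.a give
$$\sum_i\xi_i\le(2k/m_j)E|w|^2\le8km_l/m_j.\qquad\mathcal{QED}.$$

**Proof of Theorem 4.1.** Put $t=\max\{14/\sqrt\alpha,30/\gamma\}$. Since $h'H_0h=|h|^2$, Lemma 3.1.b applied to $\mathcal Q_0$ gives $\tau(S)\le t\sqrt r\le t\sqrt k$ for every $S$. This proves the second claim. It also proves the first when $s^2>k/2$, because then $s\ln(1+\sqrt k/s)\ge\sqrt k/2$.

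Suppose $s^2\le k/2$. Let $j_0=\lfloor\log_2(k/s^2)\rfloor\ge1$, so that $s^2\le m_{j_0}<2s^2$.

Let $S$ be $\frac12$-regular at a level $j$ with $1\le j\le j_0$. By (3), either $h'H_jh\ge|h|^2/2$ or $\sum_{i\in S}\mu_i^2\ge|h|^2/4$. Apply Lemma 3.1.b to $\mathcal Q_j$ in the first case. In the second, apply it to $\mathcal D_{jj}$ using (5). Since $s\le\sqrt{m_j}$, we obtain
$$\tau(S)\le32su_j^2+16t(j+1)^{3/4}\sqrt{m_j}\le C_1(j_0+1)\sqrt{m_j},$$
where $C_1$ depends only on $t$. The final bound also holds at $j=0$, where every $S$ is regular.

Let $j(S)$ be the largest $j\le j_0$ at which $S$ is $\frac12$-regular. For $j<j_0$, Lemma 2.2.a gives $P_S(j(S)=j)\le8s^2/m_{j+1}=16s^2/m_j$. Hence
$$E_S\sqrt{m_{j(S)}}\le\sqrt2\,s+16s\sum_{i\ge1}2^{-i/2}\le41s.$$
It remains to note that $j_0+1\le2\log_2(k/s^2)\le6\ln(1+\sqrt k/s)$. $\mathcal{QED}$.

**Proof of Theorem 4.2.** Write $L=\ln k$, $\rho=\rho(\beta)$ and $q=\min\{4\beta-2,1\}$. Checking the two ranges of $\beta$ gives
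$$\rho<q,\qquad q>2\beta-1,\qquad1-\beta-(\sqrt q-\sqrt\rho)^2=(1-q)/2.\tag{8}$$
Fix $\rho<\rho_0<\rho_1<\rho_2\equiv(1+\varepsilon)\rho$ with $\rho_0<q$. No bound below depends on $X$.

**Step 1 (levels and supports).** Choose $j$ and $l$ by
$$s^2L^{1/4}\le m_j<2s^2L^{1/4},\qquad l=\lceil q\log_2k\rceil.$$
By (8), $1\le j\le l\le J$ for large $k$. Also $m_l\asymp k^{1-q}$, and $u\equiv u_l$ satisfies $u^2=2qL+O(1)$.

Put $\kappa=L^{-1/16}$. By Lemma 2.2.a, $S$ is $\kappa$-regular at level $j$ except with probability $2L^{-1/8}$. By Lemma 3.2,
$$E_S\sum_{i\in S}\xi_i\le8sm_l/m_j\le8m_l/s.$$
Hence $\sum_{i\in S}\xi_i\le Lm_l/s$ except with probability $8/L$. Since $q>2\beta-1$, we have $Lm_l/s=o(\sqrt{m_l})$.

Fix an $S$ with both properties, and any $\theta_0$ supported in $S$ with $|h|^2\ge2\rho_2sL$.

**Step 2 (signal absorbed by the ridge fit).** Suppose $h'H_jh\ge(1-\rho_1/\rho_2)|h|^2$. The mean shift of $\mathcal Q_j$ is then at least $2(\rho_2-\rho_1)sL$, while its denominator is $O(sL^{7/8})$. By Lemma 3.1.b, the power tends to one.

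**Step 3 (signal left in the parsimonious estimates).** Otherwise $h'M_jh\ge2\rho_1sL$, and (3) gives
$$\sum_{i\in S}\mu_i^2\ge2(1-\kappa)\rho_1sL.$$
Put $a=\sqrt{2\rho_0L}\le u$. We claim that
$$F_u(\mu)\ge F_u(a)\,\mu^2/(4u^2)\quad\text{whenever }|\mu|\ge a.$$
The function $F_u$ is even and convex, hence non-decreasing in $|\mu|$. This proves the claim for $|\mu|\le2u$. For $|\mu|>2u$, Jensen's inequality gives $F_u(\mu)\ge\mu^2/4$, while $F_u(a)\le F_u(u)\le EZ^2=1\le u^2$.

Consequently, for some $C_2>0$ and all large $k$,
$$\sum_{i\in S:\,\mu_i\ne0}F_u(\mu_i)\ge\frac{F_u(a)}{4u^2}\Big(\sum_{i\in S}\mu_i^2-sa^2\Big)\ge C_2\,sF_u(a).$$
Moreover,
$$sF_u(a)\ge sP(Z>u-a+1)=k^{1-\beta-(\sqrt q-\sqrt{\rho_0})^2+o(1)}.$$
Since $\rho<\rho_0<q$, (8) shows that the limiting exponent strictly exceeds $(1-q)/2$.

By (6) and Step 1, the mean shift of $\mathcal D_{jl}$ is therefore at least $k^{(1-q)/2+\iota}$ for some $\iota>0$. Its denominator is $k^{(1-q)/2+o(1)}$. By Lemma 3.1.b, the power again tends to one.

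The convergence in Steps 2 and 3 is uniform in $X$, $S$ and $\theta_0$. Thus, for large $k$, $\tau(S)\le2\rho_2sL$ outside a fraction $2L^{-1/8}+8/L$ of supports. $\mathcal{QED}$.

**Proof of Corollary 4.3.** Let the risk of a test be its size plus its largest type II error over $s$-sparse $\theta$ with $|\theta|^2\ge\tau$. For $X=I_k$, two lower bounds are known.

- For each $\varepsilon\in(0,1)$ there is $a_\varepsilon>0$ such that every test has risk at least $1-\varepsilon$ at $\tau=a_\varepsilon s\ln(1+\sqrt k/s)$ (Baraud, 2002; Collier et al., 2017).
- In the setting of (b), the smallest risk at $\tau=2\rho's\ln k$ tends to one (Ingster, 1997; Arias-Castro et al., 2011).

Average the given test over all permutations of the coordinates. The resulting test has level $\alpha$. Its power at each $s$-sparse $\theta$ with $|\theta|^2\ge\tau$ is at least $(1-\gamma)P_S(\tau(S)<\tau)$. The second bound now gives (b).

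For (a), take $\varepsilon=(1-\alpha-\gamma)/3$ and $\tau$ as in the first bound. If $E_S[\tau(S)]<\varepsilon\tau$, Markov's inequality makes the risk of the averaged test at most $\alpha+\gamma+\varepsilon<1-\varepsilon$. This is a contradiction. $\mathcal{QED}$.
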